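# Table methods for varying parameters: constant time inversion for tame densities on a word RAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider any fixed tame family of densities on $\mathbb R^d$, for example one given up to normalization by a formula in arithmetic operations, exp, log and comparisons. On a machine with $w$-bit integer arithmetic, one table of $2^{\varepsilon w}$ words serves all floating point values of the parameters. With it, a correctly rounded variate is obtained by inversion in $O(1)$ steps, apart from a reported failure of probability at most $2^{-Cw}$. Under a weak computability condition, which the truncated negative gamma family satisfies, the generator can be made exact with $O(1)$ expected time. No table size of order $2^{o(w)}$ suffices for all tame families. The constants depend on the family, $\varepsilon$ and $C$, and we do not claim that the table can be built efficiently.

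*Keywords:* Random variate generation; Inversion; Table methods; Word RAM; Correct rounding; O-minimality

## 1. Introduction

In this paper, we study densities on $\mathbb R^d$ that are proportional to a formula $f(\theta,x)$. The parameter vector $\theta$ may be new at every call, and the normalization constant

$$Z(\theta)=\int f(\theta,x)\,dx$$

is not given. A generator is uniformly fast if its expected time is bounded over $\theta$. Devroye [9] found one for the truncated negative gamma family, $f=x^{-\lambda}e^{-x}\mathbb 1_{[s\le x<t]}$. He remarked that each further parameter makes such a design more delicate, and he suggested tables for the case in which the parameters stay fixed. As is customary [8], he assumed exact real arithmetic, with exp and log at unit cost.

We show that a single table can serve all parameter values, for any fixed number of parameters, and that it makes real arithmetic unnecessary. The only hypothesis is that $f$ is *tame* (Section 2). This allows truncation, several modes, poles and heavy tails. Fix $f$ and $\varepsilon,C>0$, and let the word length $w$ be large.

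> There is a table of at most $2^{\varepsilon w}$ words with which, for every floating point $\theta$ with $0<Z(\theta)<\infty$, the inversion method runs in $O(1)$ integer operations in the worst case. It returns the correctly rounded variate, or reports failure, which has probability at most $2^{-Cw}$.

This is Theorem 3. Taking the first coordinate covers mixtures as well, such as the noncentral $t$ and generalized hyperbolic laws. If the distribution functions can be computed by some very slow method, the failures can be repaired at $O(1)$ expected cost (Theorem 4). The table size is the best possible for the class (Theorem 5).

Two intermediate results use tables of the same size and $O(1)$ steps. Every tame function of any fixed number of floating point variables can be correctly rounded, however close its values come to rounding boundaries (Theorem 1). Distribution functions and normalization constants of tame families, such as the incomplete gamma and beta integrals, can be computed to full precision with all arguments varying (Theorem 2).

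For real arithmetic, uniformly fast generators are known for many individual families and for classes with a concavity property [8,19]. Loop-free generators were found recently for the gamma, Poisson and binomial laws [17], and for normalized log-concave densities with known mode [10]. Table-based inversion [7,19] prepares a table for one density. For finite precision, there are exact methods that work bit by bit [11,20], and a generator that starts from a given finite precision distribution function [24]. Exact generators for machines with finite words have been analyzed for particular families, notably the geometric [4] and the binomial [16]. We know of no earlier constant time result on such machines for a general class of parametric densities.

Our main tool is the method by which Bombieri and Pila [3] and Pila and Wilkie [22] count rational points. Habegger [18] extended it to points near a set. Brisebarre and Hanrot [5] use a related method to find the hard-to-round arguments of functions of one variable. Here we turn it into a search structure of bounded depth. The results are theoretical: the constants are very large, and we give no bound on the time needed to find the table.

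## 2. The machine and the densities

A word RAM has words of $w$ bits. Addition, subtraction, multiplication, integer division, comparison, memory access and drawing a random word take one step each. Throughout, $w$ exceeds a suitable constant. An integer is *short* if it has $O(w)$ bits. Arithmetic on short integers takes $O(1)$ steps.

The *machine numbers* are the numbers $m2^k$ with integers $|m|,|k|\le 2^w$. Let $[x]$ be the largest machine number not exceeding $x$, or $-\infty$ if there is none. Vectors are rounded coordinatewise, and $[\pm\infty]=\pm\infty$. Let $y^+$ be the first machine number above $y$, or $+\infty$ if there is none. Infinite truncation points are encoded by extra parameters.

Let $\mathcal R_0$ be the real field with restricted analytic functions [14], or its expansion by multisummable series [15]. A set or function is *tame* if it is first-order definable, with real constants, in $(\mathcal R_0,\exp)$. Arithmetic, exp, log, $x^y$, arctan, sine on a bounded interval and, for the second choice, $\Gamma$ on $(0,\infty)$ are tame. Tameness is preserved by composition, case distinctions, derivatives, suprema and inverses, but not by integration.

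A family indexed by a real vector is tame if it is tame jointly in the index and the argument. A tame family of densities is a tame function $f(\theta,x)\ge0$. We call $\theta$ *admissible* if $0<Z(\theta)<\infty$, and then $X$ has density $f(\theta,\cdot)/Z(\theta)$.

We use four known facts.

**(T1)** [13–15] The members of a tame family of subsets of $\mathbb R$ are unions of boundedly many points and intervals. For each $r$, a tame function on $\mathbb R^n$ is $C^r$ outside a closed tame set of dimension less than $n$. Boundaries of tame sets and graphs of tame functions have empty interior. The same holds for $\mathcal R_0$, and in elementary extensions.

**(T2)** [14,15] The domain of a tame function splits into finitely many tame pieces, on each of which the function is a composition of exp, log and $\mathcal R_0$-definable functions.

**(T3)** (The valuation inequality [12,15].) Let $K\prec K^*$ be elementary extensions of $(\mathcal R_0,\exp)$. Write $u\asymp v$ if $|u/v|$ lies between two positive reals. Let $E$ be the $\mathcal R_0$-definable closure of $K$ and $m$ elements of $K^*$. Then any positive $u_0,\dots,u_m\in E$ satisfy $\prod u_i^{q_i}\asymp c$ for some $c\in K$ and some reals $q_i$, not all zero.

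**(T4)** (Yomdin–Gromov parametrization; [22] and [2, Theorem 1.3].) Fix $r$ and a tame family of subsets of $[-1,1]^n$ with empty interior. Each member is covered by the images of boundedly many $C^r$ maps $(0,1)^{n-1}\to\mathbb R^n$ whose derivatives of orders $0$ to $r$ are bounded by $1$.

## 3. Repeated exponential transformations

The algorithm of [9] passes from $X$ to $\log(X/s)$. We first show that boundedly many such steps give a good dominating curve for any tame family. This curve will be used in the design of the table.

Let $h\ge0$ be tame on an open interval. By (T1), all but finitely many points have a neighbourhood of one of the four types below. Cut at the exceptional points. On a piece $(\alpha,\beta)$ of type (b), (c) or (d), $h$ is positive and $C^2$, and $h'\ne0$. Reflect the variable $y$ if necessary so that $h'<0$, and put $r=-h/h'$. The quantity $-r'$ is the local concavity of [19].

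**(a) $h$ is constant.** Take $g=h$.

**(b) $r'\le1/2$.** Then $h^{-1/2}$ is convex and strictly increasing. Integrability requires that $\alpha$ and $h(\alpha+)$ be finite. In that case, let $\ell$ be the length of the interval on which $h\ge h(\alpha+)/4$. By convexity, $\ell$ is finite and

$$h(y)\le g(y)\stackrel{\rm def}{=}\frac{4h(\alpha+)}{(1+(y-\alpha)/\ell)^2},\qquad \int g\le4\ell h(\alpha+)\le16\int h .$$

**(c) $r'\ge2$.** As $r>0$, $\alpha$ is finite and $r\ge2(y-\alpha)$. Thus $h(y)\sqrt{y-\alpha}$ is nondecreasing. Integrability requires $\beta<\infty$, and then

$$h(y)\le g(y)\stackrel{\rm def}{=}h(\beta-)\sqrt{\frac{\beta-\alpha}{y-\alpha}},\qquad\int g\le2\int h .$$

**(d) $1/2<r'<2$.** Again $\alpha$ is finite. Put $z=y-\alpha+r(\alpha+)$, so that $z/2\le r\le2z$. In the variable $\log z$, the density becomes $hz$, and

$$\left|\frac{d\log(hz)}{d\log z}\right|=\left|1-\frac zr\right|\le1. \tag{1}$$

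If the new interval has length at most $1$, dominate $hz$ by its supremum, which loses a factor of at most $e$. Otherwise start a new round with $hz$ on that interval.

**Lemma 1.** *For a tame family $f(\theta,\cdot)\ge0$ on $\mathbb R$, the number of rounds is bounded over $\theta$.*

The successive variables resemble the logarithmic scales of Lion and Rolin [21]. The proof adapts Rosenlicht's finite rank argument [23] to functions with parameters.

**Proof.** Each round has boundedly many pieces, and these depend tamely on $\theta$. Suppose that the lemma fails. By compactness and König's lemma, there is a $\theta$ in an elementary extension $K$ with an infinite chain of pieces of type (d). In the original variable these are intervals $I_0\supseteq I_1\supseteq\cdots$. Their variables and densities are

$$z_0=\pm x+a_0,\qquad z_{k+1}=\pm\log z_k+a_{k+1},\qquad h_k=fz_0\cdots z_{k-1},$$

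with $a_k\in K$. On $I_k$,

$$-2\le\frac{d\log h_k}{d\log z_k}\le-\frac12. \tag{2}$$

After the first round, (1) gives $r\ge1$. So $z_k\ge1$ for $k\ge1$. The lengths $L_k$ of the intervals $\log z_k(I_k)$ therefore satisfy $1<L_k\le\log(1+L_{k-1})$. Iterating $\log(1+\cdot)$ takes any positive real below $1$, so each $L_k$ exceeds every integer.

Let $m$ bound the number of exponentials and logarithms in the description (T2) of $f$, and put $n=m+2$. Call a nonzero element of an extension of $K$ *new* if it is not $\asymp$ to an element of $K$. For positive $u$, this means that $\log u$ is at infinite distance from every element of $K$. As $L_n$ is infinite, compactness gives $x\in I_n$, in an elementary extension $K^*$, for which $z_n(x)$ is new. From now on we evaluate all functions at $x$. The symbol $O(\cdot)$ refers to real constants.

If $z_{k-1}$ is not new, then $z_k=c+O(1)$ with $c\in K$. As $z_k\ge1$, it is not new either. Hence $z_0,\dots,z_n$ are all new, and $z_1,\dots,z_n$ are infinite. For $1\le k<n$ we have $a_{k+1}=O(\log z_k)$, for otherwise $z_{k+1}\asymp a_{k+1}$. Thus

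$$z_{k+1}/z_k\ \text{ is infinitesimal},\qquad 1\le k<n. \tag{3}$$

Each $h_k$ with $k\le n$ is new as well. Otherwise, by elementarity, $h_k(x)\asymp h_k(b)$ for some $b\in I_k\cap K$, and (2) would give $z_k(x)\asymp z_k(b)$.

Since $x\notin K$, a $K$-definable set containing $x$ contains a $K$-definable open interval around $x$. So $\psi(x)\mapsto\psi'(x)$ is a well-defined derivation on the values of $K$-definable functions. We claim that

$$|u'/u|\le\tfrac12|h'/h|\quad\text{whenever $u\asymp1$ and $h$ is new.} \tag{4}$$

If not, the opposite strict inequality holds on such an interval, together with real bounds on $\log|u|$. There $\log|u|$ is monotone. Cauchy's mean value theorem then gives $h(x)\asymp h(b)$ for $b\in K$ in the interval, which is impossible.

By (T2), $f(x)$ lies in the last field $E$ of a chain $E_0\subset E_1\subset\cdots$ with at most $m$ steps. Here $E_j$ is the $\mathcal R_0$-definable closure of $K,x,t_1,\dots,t_j$, and $t_j\notin E_{j-1}$ is the exponential or logarithm of an element of $E_{j-1}$. The generators are independent over $K$. By (T1), each element of $E_j$ is therefore $\psi(x,t_1,\dots,t_j)$, where $\psi$ is $\mathcal R_0$-definable over $K$ and $C^1$ near that point. By the chain rule and induction on $j$, $E$ is closed under the derivation.

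Put $g_0=f$ and $g_{k+1}=fg_k/g_k'$. If $g_k\in E$ and $g_k\asymp h_k$, then (4) with $u=g_k/h_k$, and (2), give

$$\frac{g_k'}{g_k}\asymp\frac{h_k'}{h_k}\asymp\frac{z_k'}{z_k}=\frac{\pm1}{z_0\cdots z_k}.$$

So $g_{k+1}\in E$ and $g_{k+1}\asymp h_{k+1}$. Thus $E$ contains the $m+2$ elements $|g_{k+1}/g_k|\asymp z_k$, $0\le k<n$, while it has at most $m+1$ generators. By (T3),

$$\sum_{k=j}^{n-1}q_k\log z_k=c+O(1)$$

for some $j$ with $q_j\ne0$ and some $c\in K$. Substitute $\log z_k=\pm(z_{k+1}-a_{k+1})$. By (3), the infinite term $q_jz_{j+1}$ dominates the later ones, so $z_{j+1}$ is not new. This is a contradiction. $\square$

Carry the dominating curves back to the original variable. By Lemma 1, the integrability of $f(\theta,\cdot)$ is a tame condition on $\theta$. When it holds, we have a tame $g$ with a tame primitive, such that $g\ge f$ off a finite set and $\int g\le16\int f$.

**Lemma 2.** *For a tame family of densities on $\mathbb R^d$, there are a tame function $B(\theta)$, a tame family of sets $S_\theta\subseteq(0,1)^{d+1}$ and a tame family of maps $\Phi_\theta$ such that, for admissible $\theta$,*

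$$\operatorname{vol}S_\theta=Z(\theta)/B(\theta)\ge16^{-d},$$

*and $\Phi_\theta(W)$ is distributed as $X$ when $W$ is uniform on $S_\theta$. Moreover, $f(\theta,\Phi_\theta)>0$ on $S_\theta$.*

**Proof.** Let $f_d=f$. For $i=d,\dots,1$, let $g_i$ be the dominating curve of $f_i$ in the variable $x_i$, with $\theta,x_1,\dots,x_{i-1}$ as parameters. Set $g_i=0$ where $f_i$ is not integrable in $x_i$. Put $f_{i-1}=\int g_i\,dx_i$, which is tame. By induction and Tonelli's theorem, the exceptional sets are null and $B\stackrel{\rm def}{=}f_0\le16^dZ$.

Define $\Phi_\theta(W)$ by generating $x_i$ from the density $g_i/f_{i-1}$ by inversion of $W_i$, for $i=1,\dots,d$. Let $S_\theta$ be the set on which all $f_i$ and $g_i$ are positive and $W_{d+1}\le\prod f_i/g_i$. The accepted points have subdensity $\prod(g_i/f_{i-1})(f_i/g_i)=f/B$ almost everywhere. $\square$

## 4. Tables for algebraic problems

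Let $H=2^{bw}$ for an arbitrary fixed positive integer $b$. A *grid point* is a point of $\mathbb Z^n\cap[-H,H]^n$. In the problems below, $M$ objects from a fixed family are known in advance, where $M$ is short, and the query is a grid point. Short integers may serve as addresses; in the final table one word will be enough.

We call such a problem *easy* if, for every $\eta>0$, some program answers all queries in $O(1)$ steps with a table of

$$O(M^cH^\eta)\ \text{ words, where $c$ depends on $n$ only.}$$

The program and the implied constants may depend on the family, on $b$ and on $\eta$. Only the table depends on $w$ and on the $M$ objects. It is essential that $c$ does not depend on the family, because our auxiliary families will depend on $\eta$. In the proofs it suffices to reach size $O((MH^\eta)^{c'})$ with $c'$ depending on $n$ only.

A fixed semialgebraic condition over $\mathbb Q$ can be tested at short integers in $O(1)$ steps, by quantifier elimination.

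**Lemma 3.** *For a fixed semialgebraic function $\psi$ over $\mathbb Q$, computing $\lfloor\psi(x)\rfloor$ is easy.*

**Proof.** By quantifier elimination, $\psi(x)$ is a root of one of $O(1)$ nonzero univariate polynomials $Q$, of bounded degree $D$, whose short integer coefficients can be computed from $x$. Candidates for the floor can be tested. It therefore suffices to list $O(1)$ integers that include the floors of all real roots of $Q$.

Use induction on $D$. Take the list for $Q'$, the successors of its members, and short upper and lower bounds for the roots of $Q$. If $a<a'$ are neighbours in this list and $a'-a\ge2$, then $Q$ is strictly monotone on $[a,a']$. Suppose that it changes sign there. Let $q(t)$ be $Q(a+t(a'-a))$, scaled so that its largest coefficient has modulus $1$. Round the coefficients down to multiples of $1/R$, where $R=\lceil H^{\eta/(D+1)}\rceil$.

For each of the $O(H^\eta)$ rounded vectors, the table holds, to within $1/R$, a root $t_0\in[0,1]$ of some polynomial with that rounding, if there is one. Then $|q(t_0)|\le(D+1)/R$. By monotonicity, this bound holds on the whole interval between $t_0$ and the root of $q$. If that interval has length $\ell>0$, Lagrange interpolation bounds the coefficients of $q$ by $O(R^{-1}\ell^{-D})$. Hence $\ell=O(R^{-1/D})$.

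We obtain an integer bracket of length $O(R^{-1/D}(a'-a))+2$. After $O(1)$ repetitions, its length is $O(1)$. $\square$

The next lemma locates a point among algebraic surfaces without binary search. Its magnification step is in the spirit of Chan and Pătraşcu's method for line segments [6].

**Lemma 4.** *Given $M$ integer polynomials on $\mathbb R^n$ with bounded degree and short coefficients, there is a partition of $\mathbb R^n$ into $O(M^cH^\eta)$ connected semialgebraic cells, on which all the polynomials have constant sign, such that finding the cell of a grid point is easy.*

**Proof.** Use induction on $n$, the case $n=0$ being trivial. Write $x=(x',x_n)$. Cylindrical decomposition [1, Chapter 5] provides $O(M^2)$ polynomials in $x'$, with bounded degree and short coefficients, that have the following property. Over a connected semialgebraic set on which their signs are constant, the real roots in $x_n$ of those given polynomials that do not vanish identically form continuous functions

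$$\xi_1(x')<\dots<\xi_L(x'),\qquad L=O(M).$$

The given polynomials have constant signs on the graphs and on the bands that they delimit. Each $\xi_l$ is a root of fixed rank of a fixed polynomial. We store these data, so that $x_n$ can be compared with $\xi_l(x')$ in $O(1)$ steps.

Let $R=\lceil H^\eta\rceil$. For every three roots, specified by polynomial and rank, and every integer $0\le k\le R$, add the $O(1)$ polynomials in $x'$ whose signs decide whether $R(\xi_l-\xi_i)\ge k(\xi_j-\xi_i)$. Locate $x'$ among these $O(M^3R)$ polynomials by induction. Our cells are the graphs and bands over the resulting cells.

We maintain a range $i\le l\le j$ of roots whose position relative to $x_n$ is still unknown. If $j\le i$ or $x_n\notin(\xi_i,\xi_j)$, two comparisons finish the search. Otherwise, let

$$\rho(y)=\left\lfloor R\,\frac{y-\xi_i}{\xi_j-\xi_i}\right\rfloor,$$

and compute $k=\rho(x_n)$ by Lemma 3. Only the roots with $\rho(\xi_l)=k$ remain in doubt. They form a range determined by the cell of $x'$ and by $i,j,k$. We store it, or its position if it is empty. This takes $O(M^2R)$ words for each cell of $x'$.

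Each round divides $\xi_j-\xi_i$ by at least $R$. Since $x'$ is a grid point, the roots have size $H^{O(1)}$ and distinct roots are at least $H^{-O(1)}$ apart [1, Chapter 10]. So there are $O(1)$ rounds. The degree affects the number of rounds, but not the exponent $c$. $\square$

## 5. Tables for tame functions

We enclose a thin tame set in a few algebraic tubes. The following pigeonhole version of the Bombieri–Pila construction uses an idea of Wilkie; see [18].

**Lemma 5.** *Fix $\eta>0$ and a tame family of subsets of $\mathbb R^n$ with empty interior. For each member $Y$, there are $O(H^\eta)$ nonzero integer polynomials, with bounded degree and short coefficients, such that at each real point of $Y\cap[-H,H]^n$ one of them has modulus less than $1/4$.*

**Proof.** Let $r=\lceil3n/\eta\rceil D$. A polynomial of degree at most $D$ has $J=\binom{D+n}{n}$ coefficients. A function of $n-1$ variables has $J_0=\binom{r+n-2}{n-1}=O(D^{n-1})$ Taylor coefficients of order less than $r$. Fix $D$ so large that $J\ge2J_0$.

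By (T4) and scaling, $Y\cap[-H,H]^n$ is covered by $O(1)$ maps $\psi$ whose derivatives up to order $r$ are bounded by $H$. Cut their domains into $O(H^\eta)$ cubes of side at most $H^{-\eta/n}$, and fix one cube.

Consider the $(A+1)^J$ polynomials $P$ with coefficients in $\{0,\dots,A\}$. The $J_0$ Taylor coefficients of $P\circ\psi$ at the centre of the cube are $O(AH^D)$. They fall in one of at most $(C_1AH^D)^{J_0}$ boxes of side $1/(8J_0)$, for a constant $C_1$. For $A=\lceil C_1H^D\rceil$, two polynomials share a box.

Let $P$ be their difference. On the cube, the Taylor polynomial of $P\circ\psi$ has modulus at most $1/8$. The remainder is $O(AH^DH^{-\eta r/n})=O(H^{-D})$. $\square$

A grid point in a tube $\{|P|<1\}$ satisfies $P(x)=0$, because $P(x)$ is an integer. In that case we can *drop a coordinate*, as follows. Some partial derivative $Q$ of $P$, possibly $P$ itself, has $Q(x)=0$ and $\partial_iQ(x)\ne0$ for some $i$. Let $\hat x$ be $x$ without its $i$-th coordinate. Then $x_i$ is the $l$-th real root of a nonzero polynomial determined by $Q$ and $\hat x$. Thus

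$$x=\sigma(\hat x),\qquad\sigma=\sigma_{Q,i,l}:\mathbb R^{n-1}\to\mathbb R^n,$$

where we set $\sigma=0$ wherever that root is undefined. We find $Q,i,l$ in $O(1)$ steps. There are $O(1)$ maps $\sigma$ for each $P$, all from one semialgebraic family, and $\hat x$ is again a grid point.

**Lemma 6.** *Given $M$ members of a tame family of subsets of $\mathbb R^n$, it is easy to give each grid point one of $O(M^cH^\eta)$ labels, in such a way that the label determines which members contain the point.*

**Proof.** Use induction on $n$. Apply Lemma 5 to the $M$ boundaries, obtaining $O(MH^\eta)$ polynomials $P$. Apply Lemma 4 to the polynomials $2P\pm1$ and $x_i\pm H$.

If all $|P|$ exceed $1/2$ on the cell of $x$, that cell is a connected subset of $[-H,H]^n$ which meets no boundary. It serves as the label.

Otherwise the table names a $P$ with $|P|\le1/2$ on the cell, so $P(x)=0$. Drop a coordinate, and label $\hat x$ with respect to the preimages of the $M$ sets under $\sigma$. These preimages belong to a tame family in $\mathbb R^{n-1}$. The label of $x$ consists of $\sigma$ and the label of $\hat x$. We store $O(MH^\eta)$ subtables, each for $M$ sets, and a query uses one of them. $\square$

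**Theorem 1.** *Let $\varphi$ be a member of a tame family of functions on $\mathbb R^n$. Computing $\lfloor\varphi(x)\rfloor$ at grid points with $|\varphi(x)|\le H$ is easy. In particular, for a fixed tame $\varphi$ and $\varepsilon>0$, the value $[\varphi(\theta)]$ can be computed for all machine vectors $\theta$ in $O(1)$ steps, with a table of $O(2^{\varepsilon w})$ words.*

**Proof.** Use induction on $n$. For $n=0$, store the answer. Otherwise apply Lemma 5 to the graph of $\varphi$, and Lemma 6 to the $O(H^\eta)$ sets $\{x:|P(x,\varphi(x))|<1/4\}$. The label of $x$ supplies a $P$ for which $q=P(x,\cdot)$ satisfies $|q(\varphi(x))|<1/4$.

If $q$ is the zero polynomial, then $x$ is a zero of a nonzero coefficient of $P$, viewed as a polynomial in its last variable. Drop a coordinate and apply the induction hypothesis to $\varphi\circ\sigma$. This needs $O(H^\eta)$ subtables.

Otherwise $q$ is a nonconstant integer polynomial of bounded degree $D$. Every integer in $\{|q|<1/2\}$ is a root of $q$. So the component of this set that contains $\varphi(x)$ has length at most $D+1$, and its endpoints are roots of $4q^2-1$. Lemma 3 now gives $O(1)$ candidates for $\lfloor\varphi(x)\rfloor$. Test those in $[-H,H]$ by Lemma 6, applied to the single set $\{(x,y):y\le\varphi(x)\}$.

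For the last assertion, note that $m2^k$ is a tame function of $(m,k)$. Zero values and overflow are detected by Lemma 6. Any other value $y$ satisfies

$$[y]=2^k\lfloor y2^{-k}\rfloor,\qquad k=\left\lfloor\max(\log_2|y|-w+1,\,-2^w)\right\rfloor .$$

Two applications of the first assertion give $[y]$, and $[y]^+$ can be read off from this representation. $\square$

## 6. The normalization constant

Integrals of tame functions need not be tame, so Theorem 1 does not apply to them. We write an integral as a long sum, and evaluate the sum without visiting its terms.

Fix $r\ge2$, and let $|g|\le1$. Call an open interval *regular* for $g$ if $g$ is $C^{r+1}$ there and each of $g^{(r)},g^{(r+1)}$ has constant sign, zero being allowed. For members of a tame family, $O(1)$ cuts produce regular intervals.

Rescale a regular interval to $(0,1)$. As $|g^{(r)}|$ is monotone, it is at least $|g^{(r)}(u)|$ on one whole side of $u$. An $r$-th finite difference on that side has modulus at most $2^r$, so

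$$|g^{(r)}(u)|=O\left(\min(u,1-u)^{-r}\right).$$

Given small $\delta,\mu>0$, cut $[\mu,1-\mu]$ into $O(\delta^{-1}\log(1/\mu))$ *mesh intervals*, each no longer than $\delta$ times its distance from $\{0,1\}$. Let $u_1,\dots,u_r$ be equally spaced nodes in a mesh interval, and let $v\in[0,1]$ be the relative position of $u$ in it. Then

$$g(u)=\sum_{i=1}^r\ell_i(v)\,g(u_i)+O(\delta^r), \tag{5}$$

where the $\ell_i$ are fixed Lagrange polynomials.

**Lemma 7.** *Fix $C>0$. Given $M$ members $\varphi_j$ of a tame family of functions $\mathbb R^n\to[-1,1]$, computing $\sum_j\varphi_j(x)$ with error $O(MH^{-C})$ is easy. The exponent $c$ does not depend on $C$.*

**Proof.** Use induction on $n$. For $n=0$, store the rounded sum. Otherwise let $\delta=H^{-\eta}$, choose $r\ge C/\eta$, and write $x=(x',x_n)$.

For each $j$ and $x'$, cut $(-2H,2H)$ into regular intervals for $\varphi_j(x',\cdot)$. The cuts and the endpoints are the values of $O(M)$ functions $\xi_a:\mathbb R^{n-1}\to[-2H,2H]$ from a tame family. Apply Lemma 5 to their graphs, with $2H$ in place of $H$. The resulting polynomials have derivatives of size $H^{O(1)}$ on $[-2H,2H]^n$. Hence there is a constant $\kappa$ such that one of them vanishes at every grid point that has $|x_n-\xi_a(x')|\le H^{-\kappa}$ for some $a$. Form the mesh with $\mu=H^{-\kappa}/(4H)$.

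Use Lemma 6 to obtain a label that determines which of the polynomials vanish at $x$, the order of $x_n$ and all the $\xi_a(x')$, and the position in the mesh of every ratio $(x_n-\xi_a)/(\xi_{a'}-\xi_a)$ with $\xi_a<\xi_{a'}$. This involves $O(M^2H^\eta\log H)$ tame sets.

If a polynomial vanishes, drop a coordinate and apply the induction hypothesis to the functions $\varphi_j\circ\sigma$.

Otherwise the label supplies neighbouring cuts $\xi_a<x_n<\xi_{a'}$ and a mesh interval that contains the corresponding ratio. The interval $(\xi_a,\xi_{a'})$ is regular for all $j$ at once. By (5),

$$\sum_j\varphi_j(x)=\sum_{i=1}^r\ell_i(v)\sum_j\varphi_j\bigl(x',\,(1-u_i)\xi_a(x')+u_i\xi_{a'}(x')\bigr)+O(MH^{-C}).$$

Theorem 1, applied to $H^Cv$ on a larger grid, gives $v$ to within $H^{-C}$. Each of the $r$ inner sums has $M$ terms from a tame family on $\mathbb R^{n-1}$, and is computed by induction.

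In all, we store $O(M^2H^\eta\log H)$ subtables, and a query uses $O(1)$ of them. $\square$

**Theorem 2.** *Fix a tame family of densities and $\varepsilon,C>0$. With a table of $O(2^{\varepsilon w})$ words, the following can be computed in $O(1)$ steps for every admissible machine vector $\theta$:*

*(i) the probability that $X$ lies in a given box with machine or infinite endpoints, to within $2^{-Cw}$;*

*(ii) $Z(\theta)$ with relative error at most $2^{-Cw}$, as $m2^k$ with short $m,k$, provided that $|\log Z(\theta)|\le2^{Cw}$.*

**Proof.** Let $A(\theta,u)$, $u\in(0,1)^p$, be a member of a tame family of functions bounded by $1$. We claim that for all $\eta,C'>0$ there are $M=O(H^\eta)$ functions $\varphi_j$ from a tame family, bounded by $1$, with

$$\int A(\theta,u)\,du=\sum_{j=1}^M\varphi_j(\theta)+O(H^{-C'}) \tag{6}$$

uniformly in $\theta$.

For $p=1$, cut $(0,1)$ into $O(1)$ regular intervals, whose endpoints are tame functions of $\theta$. Integrate (5) over all mesh intervals, with $\delta=H^{-\eta/2}$, $r\ge2C'/\eta$ and $\mu=H^{-C'}$. The omitted ends contribute $O(\mu)$. Each term is the product of a weight of size $O(\delta)$, the length of a regular interval, and a value of $A$ at a node that depends tamely on $\theta$. This proves (6) for $p=1$. For larger $p$, integrate out one variable and apply the claim to each term, with $\eta$ reduced and $C'$ increased.

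By Lemma 7, the sum (6) is evaluated in $O(1)$ steps with a table of $O(H^{(c+1)\eta})$ words. Here $c$ depends only on the number of parameters, so a small $\eta$ gives size $O(2^{\varepsilon w})$.

By Lemma 2, the probability of a box is

$$\operatorname{vol}\{W\in S_\theta:\Phi_\theta(W)\text{ is in the box}\}\,/\operatorname{vol}S_\theta .$$

Both volumes are integrals of the above kind, with the endpoints among the parameters, and the denominator is at least $16^{-d}$. This proves (i). For (ii), use $Z=B\operatorname{vol}S_\theta$. Theorem 1 gives the exponent of $B(\theta)$ and any fixed number of its leading words. $\square$

## 7. The inversion algorithm

Let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$. Given $Y_1,\dots,Y_{i-1}$, put

$$F(y)=\mathbb P\{X_i<y\mid[X_1]=Y_1,\dots,[X_{i-1}]=Y_{i-1}\}.$$

Let $Y_i$ be the machine number, or $-\infty$, for which

$$F(Y_i)\le U_i<F(Y_i^+). \tag{7}$$

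Then $Y$ is distributed exactly as $[X]$. For $d=1$, it is almost surely the rounded value of $F^{-1}(U_1)$.

Restricting a tame family to a box gives a tame family with more parameters. So Theorem 2 evaluates $F$. Bisection would solve (7) in $O(w)$ steps. To get $O(1)$, we use rough quantiles of the truncated laws.

**Lemma 8.** *Fix a tame family of densities and $\eta>0$, and put $R=\lceil2^{\eta w}\rceil$. Let $G$ be the distribution function of $X_i$. For each admissible machine vector $\theta$, there are numbers $\zeta_j$, $0<j<R$, with*

$$|G(\zeta_j)-j/R|\le1/R,$$

*each the $i$-th coordinate of a point where $f(\theta,\cdot)>0$, such that $[\zeta_j]$ is computed from $(\theta,j)$ in $O(1)$ steps. The table has $O(R^c)$ words, where $c$ depends only on $d$ and the number of parameters.*

**Proof.** Cut $(0,1)^{d+1}$ into cubes of side $1/L$, and consider their centres. For a member of a tame family of subsets of $(0,1)^{d+1}$, the fraction of centres in it differs from its volume by $O(1/L)$. To see this, replace integration by averaging in one coordinate at a time, and use (T1) on lines parallel to the axes.

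Take the $i$-th coordinates of $\Phi_\theta(u)$ over the centres $u\in S_\theta$. Since $\operatorname{vol}S_\theta\ge16^{-d}$, their empirical distribution function is uniformly within $O(1/L)$ of the continuous function $G$. Let $L$ be a large constant times $R$, and let $\zeta_j$ be the empirical $j/R$-quantile.

Apply Lemma 6 to the $O(L^{2d+2})$ conditions on $\theta$ which say that a centre belongs to $S_\theta$, or that two of these coordinates are in a given order. The label and $j$ determine a centre $u$ that produces $\zeta_j$, and we store it. Theorem 1 then rounds the $i$-th coordinate of $\Phi_\theta(u)$. $\square$

In the algorithm, $U=U_i$, and the $\zeta_j$ refer to the current conditional law restricted to $a\le X_i<b$. We put $\zeta_j=a$ for $j\le0$ and $\zeta_j=b$ for $j\ge R$. We may assume that $C$ is an integer.

The numbers $U$ and $F(y)$ are known to within $\tau^2$, the former from its leading bits. A comparison between them *reports failure* if the two approximations differ by at most $2\tau$.

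```
[Algorithm for coordinate i of a tame density]

[Set-up: once for the family and the word length]
  τ ← 2^(−(C+3)w)
  R ← ⌈2^(ηw)⌉
  store the tables of Theorem 2 and Lemma 8

[Generation]
  a ← −∞, b ← +∞
  compare U with F(a) = 0 and with F(b) = 1
  repeat forever
     k ← an integer within 1 of R(U − F(a))/(F(b) − F(a))
     y ← [ζ_(k−3)]
     y′ ← [ζ_(k+3)]
     if U < F(y⁺) then return y
     if U > F(y′) then return y′
     a ← y⁺, b ← y′
```

**Theorem 3.** *Fix a tame family of densities on $\mathbb R^d$ and $\varepsilon,C>0$. There are a program and, for every sufficiently large $w$, a table of at most $2^{\varepsilon w}$ words with the following property. For every admissible machine vector $\theta$, the program halts within a number of steps that does not depend on $\theta$, $w$ or the random bits. It either returns the vector $Y$ of (7) or reports failure, and*

$$\sup_\theta\,\mathbb P\{\text{failure}\}\le2^{-Cw}.$$

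**Proof.** The bound on the table follows from Theorem 2 and Lemma 8 when $\eta<1$ is small enough.

A comparison that does not fail is correct, and its two sides differ by at least $\tau$. Thus each round starts with

$$F(a)+\tau\le U\le F(b)-\tau.$$

Put $p=F(b)-F(a)\ge2\tau$ and $v=(U-F(a))/p$. The approximations give $v$ with error $O(\tau)$, so a suitable $k$ can be found.

The restricted law has distribution function $G=(F-F(a))/p$ on $[a,b]$. By Lemma 8 and our convention at the ends,

$$G(\zeta_{k-3})<v<G(\zeta_{k+3}),\qquad G(\zeta_{k+3})-G(\zeta_{k-3})\le8/R .$$

In particular, $F(y)<U<F(y'^+)$. So either return statement gives the solution of (7), with both inequalities strict.

If neither applies, then $\zeta_{k-3}<y^+<y'\le\zeta_{k+3}$, and the next value of $p$ is at most $8p/R$. As $p\ge2\tau$ in every round, there are $O((C+3)/\eta)$ rounds. Each takes $O(1)$ steps.

Failure requires $U$ to be within $3\tau$ of one of the $O(4^w)$ values that $F$ takes at machine numbers and at $\pm\infty$. Over the $d$ coordinates, this has probability $O(4^w\tau)$, which is at most $2^{-Cw}$ for large $w$. $\square$

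A program with bounded time produces only dyadic probabilities, so failures cannot be avoided in general. They are rare enough to be handed to a very slow method, which runs on a work tape at unit cost per Turing machine step.

**Theorem 4.** *Suppose, for a tame family of densities, that a Turing machine computes the values $F(y)$ at machine arguments to within $2^{-k}$ in time $O(2^{cw+\gamma k})$, for some constants $c\ge1$ and $0<\gamma<1$. Then for every $\varepsilon>0$ and all large $w$, there is a generator with a table of at most $2^{\varepsilon w}$ words whose output is distributed exactly as $[X]$. Its expected time is bounded over $w$ and all admissible machine vectors $\theta$. If admissibility is decidable, the table can be computed from $w$.*

**Proof.** Use Theorem 3 with an integer $C\ge(c+4)/(1-\gamma)$. After a failure, solve (7) for $i=1,\dots,d$ with the same $U_i$, in stages $k=Cw,Cw+1,\dots$. At stage $k$, compute $U_i$ and all $O(4^w)$ values of $F$ to within $2^{-k}$. Stop when the approximation of $U_i$ is more than $2^{1-k}$ away from all the others.

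The first stage is reached with probability at most $2^{-Cw}$. A later stage $k$ is reached only if $U_i$ is within $2^{3-k}$ of one of the values. So the expected extra time is

$$O\Bigl(\sum_{k\ge Cw}4^w2^{-k}\cdot4^w2^{cw+\gamma k}\Bigr)=O\bigl(2^{(c+4)w-(1-\gamma)Cw}\bigr)=O(1).$$

To find a table, run the program of Theorem 3 with every candidate table on all admissible $\theta$ and all of the finitely many prefixes of $U_1,\dots,U_d$ that it may read. Check the time bound and the number of failures. Check also that each returned value satisfies (7) strictly at both ends of each prefix interval. True strict inequalities are confirmed in finite time, and the table constructed above passes. Running all checks in parallel therefore produces a valid table. $\square$

## 8. A special case: the truncated negative gamma distribution

Let $\lambda\ge1$ and $0<s<t\le\infty$ be machine parameters. We verify the hypothesis of Theorem 4. As in [9], let

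$$z=\min\left(\log\frac ts,\ \log\Bigl(1+\frac1{2s}\Bigr),\ \frac1{2(\lambda-1)}\right).$$

On its support, $V=z^{-1}\log(X/s)$ has density proportional to $q=e^{-\phi}$, where

$$\phi(v)=(\lambda-1)zv+s(e^{zv}-1).$$

The support contains $[0,1)$ and $\phi(1)\le1$, so $\int q\ge1/e$. If the support extends beyond $1$, then $\phi(1)\ge1/2$, and convexity gives $q(v)\le e^{-v/2}$ for $v\ge1$. For accuracy $2^{-k}$ we may therefore stop integrating at $v=O(k)$.

Since $(\lambda-1)z\le1/2$ and $sz\le1/2$, we have $0\le\phi'\le1+z\phi$ and $0\le\phi''\le z(1+z\phi)$. Also $z=O(2^w)$, because $s\ge2^{-2^w}$. Hence $|q''|=O(4^w)$, and the midpoint rule with $O(k^22^{w+k/2})$ nodes is accurate enough. Working with $(k+2^w)^{O(1)}$ bits, each node costs $(k+2^w)^{O(1)}$ steps.

Theorem 4 thus applies with $\gamma=2/3$. The correctly rounded truncated negative gamma law can be generated exactly in $O(1)$ expected time, using only integer operations and one computable table of at most $2^{\varepsilon w}$ words for all $\lambda$, $s$ and $t$.

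## 9. The size of the table

Particular families may need much smaller tables, but the class as a whole does not allow it. The construction below follows the classical examples of analytic functions that show the bounds of [3,22] to be sharp.

**Theorem 5.** *Let $T(w)=2^{o(w)}$. There is a tame family of densities on $\mathbb R$ such that every program, whatever its running time, has the following defect for infinitely many $w$. With any table of at most $T(w)$ words, its output is at total variation distance at least $1/2$ from $[X]$ for some admissible machine vector $\theta$.*

**Proof.** Let $\theta=(a,b)$. Let $X$ be uniform on $[1,2]$ if $0\le a\le1$ and $\varphi(a)>b$, and uniform on $[-2,-1]$ otherwise. We construct $\varphi=\sum_{k\ge1}Q_k$, where the $Q_k$ are polynomials with dyadic coefficients. List all programs so that each appears infinitely often.

At stage $k$, let the partial sum so far have degree at most $D$, with $D\ge1$. For an integer $m\ge k$, put $w=(D+1)m$ and $a_j=j2^{-m}$, $0\le j<2^m$. Let $b_j$ be the value of the partial sum at $a_j$. Choose $m$ so large that all $a_j$ and $b_j$ are machine numbers and $2^m>wT(w)+1$.

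Each table determines the set of $j$ for which the $k$-th program, on input $(a_j,b_j)$, gives a positive output with probability above $1/2$. There are at most $2^{wT(w)+1}$ tables, so some set $J$ does not occur. By interpolation and approximation of coefficients, choose $Q_k$ positive at $a_j$ for $j\in J$ and negative at the other $a_j$. Put $\delta_k=\min_j|Q_k(a_j)|$, after scaling $Q_k$ by a power of $2$ so that

$$|Q_k|\le2^{-k}\min(1,\delta_1,\dots,\delta_{k-1})$$

on the complex disc of radius $2$.

The sum $\varphi$ is analytic in that disc, so the family is tame. Later terms do not change the signs fixed at stage $k$. Hence $\varphi(a_j)>b_j$ exactly when $j\in J$. For each table there is then a $j$ at which the probabilities of a positive value, for the output and for $[X]$, differ by at least $1/2$. $\square$
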